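# A Sharp Restricted Isometry Condition for the Equivalence Between Low-n-Rank Tensor Recovery and Its Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual convex relaxation of low-n-rank tensor recovery minimizes the sum of the nuclear norms of the unfoldings. Zhang and Huang stated that it recovers every r-n-rank tensor when the tensor restricted isometry constant satisfies $\alpha_{tr}<\sqrt{(t-1)/t}$ with $t\ge4/3$. We show that this fails for tensors of order $N\ge3$, and we find the correct threshold. For tensors of side length $n$, with $t\ge N^2+1$ and $n\ge 25tr$, exact and stable recovery holds if
$$\alpha_{tr}<\sqrt{\frac{(t-1)^N}{(t-1)^N+(n/r-1)^{N-1}}}.$$
This bound is asymptotically sharp, and so is its extension to unequal side lengths. We also find the sharp leading constant for every $t>0$, and the order of the threshold for all $r\le n/2$ and $\max\{2,r\}\le tr\le n$.

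**Key words:** *low-n-rank tensor recovery; sum of nuclear norms; restricted isometry property; sharp threshold*

**Mathematics Subject Classification:** *15A69, 90C25, 94A12*

## 1 Introduction

Compressed sensing recovers a sparse vector from few linear measurements by $l_1$-minimization [2]. Its matrix analogue recovers a low-rank matrix $W$ by solving [11]
$$\min_X\|X\|_*\quad\text{s.t. }\mathcal A(X)=\mathcal A(W).\tag{NNM}$$

For these two problems the restricted isometry property (RIP) is well understood. Cai and Zhang [1] proved that $\delta_{tr}<\sqrt{(t-1)/t}$ is the sharp condition for recovering all matrices of rank $r$ when $t\ge4/3$. Zhang and Li [16] obtained the sharp bound $t/(4-t)$ for $t<4/3$. Recently, R. Y. Zhang [17] extended both bounds to the matrix LASSO.

For tensors, Liu et al. [7] and Gandy et al. [4] proposed minimizing the sum of the nuclear norms of the unfoldings. Two kinds of RIP conditions have been considered for this relaxation. The first imposes a matrix RIP on every unfolding. Shi et al. [12] proved recovery when each of these matrix constants satisfies $\delta_{2r}<0.4931$, and [1] allows this to be weakened to $\delta_{tr}<\sqrt{(t-1)/t}$. Under such a hypothesis, any one unfolding already suffices for recovery.

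The second kind uses the tensor constant $\alpha_k$, which tests only tensors having rank at most $k$ in all modes at once. Zhang and Huang [15, Theorem 5.5] stated that $\alpha_{tr}<\sqrt{(t-1)/t}$ is sufficient. Their proof, however, applies the tensor RIP to tensors whose rank is controlled in only one mode, and Example 6.1 below refutes the statement. In fact, no dimension-free bound is possible. For fixed order $N$, Gaussian maps satisfy $\alpha_k\le\delta$ with $O(\delta^{-2}(k^N+nk))$ measurements (Rauhut et al. [10]), whereas the relaxation needs on the order of $rn^{N-1}$ (Mu et al. [8]). This comparison bounds the order of the threshold from above, but gives neither a sufficient condition nor a sharp constant.

In this paper we determine the threshold $\delta^*$ for $\alpha_k$. Theorem 3.3 gives an explicit sufficient condition with an error bound, and Theorem 4.3 shows that it is sharp. For equal side lengths, Theorem 5.3 gives
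$$\delta^*\asymp\min\Big\{1,\sqrt{(k^N+nk)/(rn^{N-1})}\Big\},$$
and Theorem 5.4 gives the leading constant for every ratio $k/r$. The new condition can hold even when each unfolding of the null space contains a rank-one matrix, so that all conditions of the first kind fail.

The idea of writing a null vector as an average of low-rank elements is due to Cai and Zhang [1]. Traonmilin and Gribonval [13] developed it for general cones, using atomic norms, and obtained abstract bounds of the form $(1+\rho^2)^{-1/2}$. Our contribution is an averaging scheme that lowers all $N$ ranks simultaneously at optimal cost, together with matching examples.

Section 2 fixes the notation. Section 3 proves the RIP condition, and Section 4 proves its sharpness. Section 5 treats other orders $k$. Section 6 compares the result with the earlier conditions, and Section 7 concludes.

## 2 Preliminaries

Let $N\ge3$, $\mathbf T=\mathbb R^{n_1\times\cdots\times n_N}$ and $n=\max_in_i$. Write $\mathscr B_i(\mathcal X)$ for the mode-$i$ unfolding of $\mathcal X\in\mathbf T$ and $\mathscr B_i^*$ for the refolding. As in [15], $\mathcal X$ is called *$r$-n-rank* if every unfolding has rank at most $r$. Equivalently, $\mathcal X$ lies in a tensor product of subspaces of dimension at most $r$.

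For a linear map $\mathscr A:\mathbf T\to\mathbb R^M$, the recovery problem and its relaxation are
$$\min_{\mathcal X}\ \big(\operatorname{rank}\mathscr B_1(\mathcal X),\dots,\operatorname{rank}\mathscr B_N(\mathcal X)\big)\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W),\tag{LTR}$$
$$\min_{\mathcal X}\ f(\mathcal X):=\frac1N\sum_{i=1}^N\|\mathscr B_i(\mathcal X)\|_*\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W).\tag{LTP}$$
We call the two problems *equivalent* if every $r$-n-rank tensor $\mathcal W$ is the unique minimizer of (LTP). In that case distinct $r$-n-rank tensors have distinct measurements, so $\mathcal W$ is also recoverable by (LTR) in the sense of [8, 15].

**Definition 2.1.** The constant $\alpha_k=\alpha_k(\mathscr A)$ is the least $\alpha\ge0$ such that
$$\big|\|\mathscr A(\mathcal X)\|_2^2-\|\mathcal X\|_F^2\big|\le\alpha\|\mathcal X\|_F^2$$
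for all $k$-n-rank $\mathcal X$. The *threshold* $\delta^*=\delta^*(\mathbf T,r,k)$ is the infimum of $\alpha_k(\mathscr A)$ over all $M$ and all $\mathscr A$ for which equivalence fails.

Thus $\alpha_k<\delta^*$ is the best possible RIP condition of order $k$. Taking $\mathscr A=0$ shows that $\delta^*\le1$.

Put $\Delta=\mathscr I-\mathscr A^*\mathscr A$. If $\mathcal X$ and $\mathcal X'$ span a subspace consisting of $k$-n-rank tensors, the compression of $\Delta$ to this subspace has norm at most $\alpha_k$. Hence
$$|\langle\mathcal X,\Delta\mathcal X'\rangle|\le\alpha_k\|\mathcal X\|_F\|\mathcal X'\|_F.\tag{2.1}$$

Given $\mathcal Y\in\mathbf T$, let $\sigma_{i1}\ge\dots\ge\sigma_{in_i}\ge0$ be the singular values of $\mathscr B_i(\mathcal Y)$, padded with zeros if necessary. Let $y_{\mathbf j}$, $\mathbf j=(j_1,\dots,j_N)$, be the coordinates of $\mathcal Y$ in the bases of left singular vectors of its unfoldings. This is the higher-order SVD [3], and
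$$\sum_{\mathbf j:\,j_i=j}y_{\mathbf j}^2=\sigma_{ij}^2.\tag{2.2}$$

The first lemma is known; see [9], [12, Theorem 5] and [15, Theorem 3.2].

**Lemma 2.2.** *If $\mathcal W$ is $r$-n-rank and $f(\mathcal W+\mathcal Y)\le f(\mathcal W)$, then*
$$\sum_i\sum_{j>r}\sigma_{ij}\le\sum_i\sum_{j\le r}\sigma_{ij}.\tag{2.3}$$

*Proof.* Mirsky's inequality $\|W+Y\|_*\ge\sum_j|\sigma_j(W)-\sigma_j(Y)|$ gives
$$\|\mathscr B_i(\mathcal W+\mathcal Y)\|_*\ge\|\mathscr B_i(\mathcal W)\|_*-\sum_{j\le r}\sigma_{ij}+\sum_{j>r}\sigma_{ij}.$$
Sum over $i$. □

The second lemma applies inverse-probability weighting [5] in every mode.

**Lemma 2.3.** *Let $k$ be a positive integer. Let $p_{ij}\in[0,1]$ satisfy $\sum_jp_{ij}\le k$ for each $i$, with $p_{ij}>0$ whenever $\sigma_{ij}>0$. Then there are random sets $\Omega_i$ with $|\Omega_i|\le k$ and $\mathbb P(j\in\Omega_i)=p_{ij}$, and a random tensor $\mathcal V$ with coordinates supported on $\prod_i\Omega_i$, such that*
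$$\mathbb E\mathcal V=\mathcal Y,\qquad\mathbb E\|\mathcal V\|_F^2=\sum_{y_{\mathbf j}\ne0}\frac{y_{\mathbf j}^2}{\pi_{\mathbf j}},\qquad\text{where }\pi_{\mathbf j}=\prod_ip_{ij_i}.$$

*Proof.* The vertices of $\{p\in[0,1]^{n_i}:\sum_jp_j\le k\}$ are the indicators of sets of size at most $k$. So the $\Omega_i$ exist, and we take them independent. Give $\mathcal V$ the coordinates $y_{\mathbf j}/\pi_{\mathbf j}$ on $\prod_i\Omega_i$ and zero elsewhere. □

## 3 Restricted Isometry Property and the Error Bound

In this section and the next, $r$ and $k$ are positive integers with
$$k\ge(N^2+1)r,\qquad n_i\ge25k\quad(i=1,\dots,N).\tag{3.1}$$
Define
$$\rho^2=\frac{N^2r}{\big(\sum_i\sqrt{n_i-r}\big)^2}\prod_{i=1}^N\frac{n_i-r}{k-r},\qquad\delta_\sharp=\frac1{\sqrt{1+\rho^2}}.$$
When all $n_i=n$ and $k=tr$, $\delta_\sharp$ is the bound in the abstract. We also put
$$d=k-r,\qquad\xi_i=\sqrt{\frac{n_i-r}d}\ge5,\qquad\Xi=\sum_i\xi_i,\qquad K=\Xi^{-2}\prod_i\xi_i^2.$$
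Then $\rho^2=N^2rK/d\le K$.

Two lemmas precede the main theorem. The first is a scalar inequality, and the second constructs the averaging.

**Lemma 3.1.** *Let $T'\subseteq T\subseteq\{1,\dots,N\}$, $T\ne\emptyset$ and $v\ge|T|$. Then*
$$\bigg(\frac{\sqrt v+\sum_{i\notin T'}\xi_i}{\prod_{i\notin T'}\xi_i}\bigg)^2+\Big(1-\frac{|T|}N\Big)\le v.$$

*Proof.* Let $g=N-|T'|\ge N-|T|$. The first term decreases in each $\xi_i$, so it is at most $(\sqrt v+5g)^2/25^g$.

If $g=0$, equality holds. If $g=1$, then $v\ge N-1\ge2$. The first term is at most $(1/\sqrt2+1/5)^2v\le5v/6$, and the second is at most $1/3\le v/6$.

If $g\ge2$, the first term is at most $v(1+5g)^2/25^g\le v/(g+1)$. Since $|T|\ge1$, the second is at most $g/(g+1)\le vg/(g+1)$. □

**Lemma 3.2.** *Assume (3.1), and let $\mathcal Y\ne0$ satisfy (2.3). Then there are a tensor $\mathcal H$ and a random tensor $\mathcal V$ such that:*

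*(i) $\mathbb E\mathcal V=\mathcal Y$, and $\mathcal H$ and each value of $\mathcal V$ span a subspace of $k$-n-rank tensors;*

*(ii) $\langle\mathcal H,\mathcal Y\rangle=\|\mathcal H\|_F^2\ge\|\mathcal Y\|_F^2/(N+1)$;*

*(iii) $\mathbb E\|\mathcal V\|_F^2\le(1+\rho^2)\|\mathcal H\|_F^2$.*

*Proof.* Rescale so that $\sum_i\sum_{j\le r}\sigma_{ij}=d$.

**Step 1: Choice of the probabilities.** Set
$$J_i=\{j>r:\sigma_{ij}\le1\},\qquad s_i=\sum_{j\in J_i}\sigma_{ij},\qquad m_i=\#\{j>r:\sigma_{ij}>1\},$$
and $\gamma=1-\sum_im_i/d$. By (2.3),
$$0<\gamma\le1,\qquad\sum_is_i\le\gamma d.\tag{3.2}$$
Let $\theta_i=\xi_i/\Xi$. Put $p_{ij}=1$ for $j\notin J_i$. For $j\in J_i$, put
$$p_{ij}=\min\bigg\{1,\ \frac{d-m_i}{n_i-r}\Big(\frac{(n_i-r)\sigma_{ij}}{s_i}\Big)^{\theta_i}\bigg\},$$
with $p_{ij}=0$ if $s_i=0$. Since $|J_i|\le n_i-r$ and $x^{\theta_i}$ is concave, $\sum_{j\in J_i}p_{ij}\le d-m_i$. Hence $\sum_jp_{ij}\le k$.

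Take $\mathcal V$ from Lemma 2.3. Let $T(\mathbf j)=\{i:j_i\in J_i\}$, and let $\mathcal H$ be the restriction of $\mathcal Y$ to the indices with $T(\mathbf j)=\emptyset$. Both $\mathcal H$ and $\mathcal V$ are supported on $\prod_i\Omega_i$. This proves (i), and the equality in (ii) is immediate.

**Step 2: An estimate for each coordinate.** For $y_{\mathbf j}\ne0$ define
$$v_{\mathbf j}=\sum_{i\in T(\mathbf j)}\frac1{\sigma_{ij_i}}\ge|T(\mathbf j)|,\qquad c_{\mathbf j}=1-\frac{|T(\mathbf j)|}N.$$
We claim that
$$\pi_{\mathbf j}^{-1}+\rho^2c_{\mathbf j}\le Kv_{\mathbf j}/\gamma\qquad\text{if }T(\mathbf j)\ne\emptyset.\tag{3.3}$$
Let $T'=\{i:p_{ij_i}<1\}\subseteq T(\mathbf j)$. Put $w_i=\sqrt{s_i/(d\sigma_{ij_i})}$ for $i\in T'$, and $w_i=\xi_i$ otherwise. We have $\prod_{i\in T'}(1-m_i/d)\ge\gamma$, so the weighted arithmetic-geometric mean inequality gives
$$\pi_{\mathbf j}^{-1}=\prod_{i\in T'}\frac{\xi_i^2}{1-m_i/d}\ \prod_{i=1}^N\Big(\frac{w_i}{\xi_i}\Big)^{2\theta_i}\le\frac1\gamma\Big(\prod_{i\in T'}\xi_i^2\Big)\Big(\frac{\sum_iw_i}\Xi\Big)^2.$$
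By the Cauchy–Schwarz inequality and (3.2), $\sum_{i\in T'}w_i\le\sqrt{v_{\mathbf j}}$. Therefore
$$\pi_{\mathbf j}^{-1}\le\frac K\gamma\bigg(\frac{\sqrt{v_{\mathbf j}}+\sum_{i\notin T'}\xi_i}{\prod_{i\notin T'}\xi_i}\bigg)^2.$$
As $\rho^2\le K/\gamma$, Lemma 3.1 yields (3.3).

**Step 3: Summation.** Let $\sum'$ run over the indices with $y_{\mathbf j}\ne0$ and $T(\mathbf j)\ne\emptyset$. By (2.2) and (3.2),
$${\sum}'y_{\mathbf j}^2v_{\mathbf j}=\sum_is_i\le\gamma d.\tag{3.4}$$
At most $Nc_{\mathbf j}$ components of $\mathbf j$ lie in $\{1,\dots,r\}$. So the Cauchy–Schwarz inequality and (2.2) give
$$d^2\le Nr\sum_i\sum_{j\le r}\sigma_{ij}^2\le N^2r\Big(\|\mathcal H\|_F^2+{\sum}'y_{\mathbf j}^2c_{\mathbf j}\Big).\tag{3.5}$$
Combining (3.3)–(3.5), we obtain
$${\sum}'\frac{y_{\mathbf j}^2}{\pi_{\mathbf j}}\le Kd-\rho^2{\sum}'y_{\mathbf j}^2c_{\mathbf j}\le\rho^2\|\mathcal H\|_F^2,$$
which proves (iii).

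Finally, let $z=\|\mathcal Y-\mathcal H\|_F^2$. By (3.4), $z\le d$. By (3.5) and $N^2r\le d$, we have $d\le\|\mathcal H\|_F^2+(1-1/N)z$. Thus $z\le N\|\mathcal H\|_F^2$, which completes (ii). □

**Theorem 3.3.** *Assume (3.1). If $\alpha_k<\delta_\sharp$, then problems (LTR) and (LTP) are equivalent. Moreover, let $\mathcal W$ be $r$-n-rank, let $\|b-\mathscr A(\mathcal W)\|_2\le\eta$, and let $\widehat{\mathcal X}$ minimize $f$ subject to $\|b-\mathscr A(\mathcal X)\|_2\le\eta$. Then*
$$\|\widehat{\mathcal X}-\mathcal W\|_F\le\frac{2\sqrt{(N+1)(1+\alpha_k)}}{1-\alpha_k/\delta_\sharp}\,\eta.$$

*Proof.* Suppose that $\mathcal Y=\widehat{\mathcal X}-\mathcal W\ne0$. It satisfies (2.3) and $\|\mathscr A(\mathcal Y)\|_2\le2\eta$. By Lemma 3.2 and (2.1),
$$\begin{aligned}\|\mathcal H\|_F^2&=\mathbb E\langle\mathcal H,\Delta\mathcal V\rangle+\langle\mathscr A(\mathcal H),\mathscr A(\mathcal Y)\rangle\\&\le\alpha_k\sqrt{1+\rho^2}\,\|\mathcal H\|_F^2+2\eta\sqrt{1+\alpha_k}\,\|\mathcal H\|_F.\end{aligned}$$
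Lemma 3.2(ii) now gives the error bound. The case $\eta=0$ gives the equivalence. □

## 4 Sharpness of the RIP Condition

Let $\mathbf P_k$ be the set of operators $P=P_1\otimes\dots\otimes P_N$, where each $P_i$ is an orthogonal projector of rank $k$. Define
$$\|\mathcal F\|_{[k]}=\max_{P\in\mathbf P_k}\|P\mathcal F\|_F=\max\{\langle\mathcal F,\mathcal X\rangle:\mathcal X\text{ is }k\text{-n-rank},\ \|\mathcal X\|_F=1\}.$$
The next two lemmas do not require (3.1). The first builds a map with a prescribed null vector.

**Lemma 4.1.** *Let $\mathcal W,\mathcal Z$ be orthonormal, and let $\tau,\kappa>0$ satisfy $\kappa^2(2+\tau^2)\le1$. Put*
$$\delta=(1+\tau^2/\kappa^2)^{-1/2},\qquad c=\sqrt{(1+\delta)/2},\qquad s=\sqrt{(1-\delta)/2},$$
$$\mathcal F_1=c\mathcal W+s\mathcal Z/\kappa,\qquad\mathcal F_2=s\mathcal W-c\mathcal Z/\kappa.$$
*Suppose that $\|\mathcal F_q\|_{[k]}^2\le1+\zeta$ for $q=1,2$, where $\zeta\ge0$. Then some $\mathscr A$ satisfies $\mathscr A(\mathcal W+\tau\mathcal Z)=0$ and $\alpha_k\le(1+2\zeta)\delta$.*

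*Proof.* Let $\lambda=1/(1-\kappa^2)>1$. The assumption on $\kappa$ rearranges to $\lambda\le1+\delta$. Define the self-adjoint operator
$$Q\mathcal X=\lambda\mathcal X-(\lambda-1+\delta)\langle\mathcal F_1,\mathcal X\rangle\mathcal F_1+(1+\delta-\lambda)\langle\mathcal F_2,\mathcal X\rangle\mathcal F_2.$$
Let $\mathcal Y=\mathcal W+\tau\mathcal Z$. From $\tau/\kappa=2cs/\delta$ we get
$$\langle\mathcal F_1,\mathcal Y\rangle=c/\delta,\qquad\langle\mathcal F_2,\mathcal Y\rangle=-s/\delta,$$
$$c\mathcal F_1+s\mathcal F_2=\mathcal W,\qquad c\mathcal F_1-s\mathcal F_2=\delta(\mathcal W+\tau\mathcal Z/\kappa^2).$$
Hence $Q\mathcal Y=\lambda\mathcal Y-(\lambda-1)(\mathcal W+\tau\mathcal Z/\kappa^2)-\mathcal W=0$.

On the invariant plane spanned by $\mathcal W$ and $\mathcal Z$, the operator $Q$ is singular and $\langle\mathcal W,Q\mathcal W\rangle\ge1-\delta>0$. On the orthogonal complement it equals $\lambda\mathscr I$. So $Q$ is positive semidefinite, and we take $\mathscr A=Q^{1/2}$, identifying $\mathbf T$ with $\mathbb R^M$.

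Both $\lambda-1+\delta$ and $1+\delta-\lambda$ lie in $[0,2\delta]$. For a unit $k$-n-rank tensor $\mathcal X$ it follows that
$$1-\delta-2\delta\zeta\le\langle\mathcal X,Q\mathcal X\rangle\le1+\delta+2\delta\zeta.\qquad\square$$

The second lemma is a standard net argument. It uses Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ [14].

**Lemma 4.2.** *Let the entries of $\mathcal G_1,\mathcal G_2\in\mathbf T$ be jointly independent Gaussian variables with variances in $[0,1]$, and let $\mathbb E\mathcal G_2=0$. Suppose that $a_P^2=\mathbb E\|P\mathcal G_1\|_F^2$ and $b_P^2=\mathbb E\|P\mathcal G_2\|_F^2$ are at most $k^N$ for all $P\in\mathbf P_k$. For $\eta\in(0,1]$ there is $C_0=C_0(N,\eta)$ such that, with probability at least $1-e^{-nk}$,*
$$\|P(\lambda\mathcal G_1+\mu\mathcal G_2)\|_F\le\sqrt{\lambda^2a_P^2+\mu^2b_P^2}+\omega,\qquad\omega=\eta k^{N/2}+C_0\sqrt{nk},\tag{4.1}$$
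*for all $P\in\mathbf P_k$ and all $\lambda^2+\mu^2=1$.*

*Proof.* For $x=(P_1,\dots,P_N,(\lambda,\mu))$, let $F(x)$ be the left side of (4.1). The square root on the right is $m(x)=(\mathbb EF(x)^2)^{1/2}\le k^{N/2}$.

Put $\beta=\eta/(6N+3)$. By the volume bound for $n_i\times k$ matrices with orthonormal columns, the rank-$k$ projectors have a $\beta$-net in the spectral norm of size at most $(5/\beta)^{nk}$. The circle has a $\beta$-net of size at most $7/\beta$. By concentration and a union bound, with probability at least $1-e^{-nk}$ we have $F\le m+u$ on the product net, where $u=C(N,\eta)\sqrt{nk}$.

Let $x'$ be a net point within $\beta$ of $x$ in each component, and change the components one at a time. Each $P_i-P_i'$ has norm at most $\beta$ and is supported on an orthogonal sum of two subspaces of dimension at most $k$. Hence
$$|F(x)-F(x')|\le\beta\sum_{q=1}^{2N+1}F(x_q)$$
for some parameters $x_q$ depending only on $x$ and $x'$. Taking $L^2$ norms gives $|m(x)-m(x')|\le\eta k^{N/2}/3$.

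On the above event, $F^*=\sup F$ satisfies $F^*\le k^{N/2}+u+\eta F^*/3$, so $F^*\le2(k^{N/2}+u)$. Consequently $F(x)\le m(x)+\eta k^{N/2}+2u$. □

From now on, $\mathcal G_2$ has standard Gaussian entries where all indices exceed $r$, and zeros elsewhere. Let $\Pi$ project onto the first $r$ coordinates, and let $h_i=\operatorname{tr}(P_i\Pi)$. Then
$$0\le h_i\le\min\{r,k\},\qquad b_P^2=\prod_i(k-h_i).\tag{4.2}$$
The tensor $\mathcal Z=\mathcal G_2/\|\mathcal G_2\|_F$ satisfies $f(\mathcal Z)\le\frac1N\sum_i\sqrt{n_i-r}$. We also write $\mathcal D=r^{-1/2}\sum_{j\le r}e_j\otimes\dots\otimes e_j$, so that $\|\mathcal D\|_F=1$ and $f(\mathcal D)=\sqrt r$.

**Theorem 4.3.** *For every $\epsilon>0$ there is $C=C(N,\epsilon)$ with the following property. If (3.1) holds and $k^{N-1}\ge Cn$, then there are a map $\mathscr A$ with $\alpha_k\le(1+\epsilon)\delta_\sharp$ and an $r$-n-rank tensor $\mathcal W$ that does not minimize (LTP). Consequently,*
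$$\delta_\sharp\le\delta^*\le(1+\epsilon)\delta_\sharp.$$

*Proof.* Fix $\eta\in(0,1/10]$.

**Step 1: Choice of the tensors.** Take $\mathcal W=\mathcal D$ and $\mathcal G_1=d^{N/2}\mathcal D$. Since $\mathscr B_i(\mathcal D)\mathscr B_i(\mathcal D)^T=\Pi/r$, we have $\|P\mathcal D\|_F^2\le h_i/r$ for every $i$. With $\bar h=\frac1N\sum_ih_i\in[0,r]$, this gives
$$a_P^2\le d^N\bar h/r,\qquad b_P^2\le(k-\bar h)^N.\tag{4.3}$$
If $C$ is large, then $k$ is large and $\omega\le2\eta k^{N/2}$. By Lemma 4.2 and Chebyshev's inequality, we can fix $\mathcal G_2$ satisfying (4.1) and $\|\mathcal G_2\|_F\ge(1-\eta)\prod_i\sqrt{n_i-r}$. Set
$$\kappa=\frac{d^{N/2}}{\|\mathcal G_2\|_F},\qquad\tau=\frac{(1-\eta)N\sqrt r}{\sum_i\sqrt{n_i-r}}.$$
Then $f(-\tau\mathcal Z)<f(\mathcal W)$. Also $\tau\le1$ and $\kappa\le2\cdot5^{-N}$, so $\kappa^2(2+\tau^2)\le1$. Finally $\tau/\kappa\ge(1-\eta)^2\rho$, so the number $\delta$ in Lemma 4.1 is at most $(1-\eta)^{-2}\delta_\sharp$.

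**Step 2: The isometry constant.** Let $u=Nr/d\le1/3$. Since $K\ge25^{N-1}/N^2$, we have $\rho^2=NKu\ge200u$. Thus
$$\delta\le(1+100u)^{-1/2}\le1-2u,$$
where the last inequality holds at $u=0$ and $u=1/3$, and in between by convexity. It follows that
$$\frac{1+\delta}2\Big(\frac kd\Big)^N\le(1-u)e^u\le1.\tag{4.4}$$

Each $\mathcal F_q$ has the form $d^{-N/2}(\lambda\mathcal G_1+\mu\mathcal G_2)$ with $\lambda^2+\mu^2=1$ and $\mu^2\le(1+\delta)/2$. The function
$$\bar h\mapsto\lambda^2\frac{\bar h}r+\mu^2\Big(\frac{k-\bar h}d\Big)^N$$
is convex on $[0,r]$. It equals 1 at $r$, and by (4.4) it is at most 1 at 0. So (4.1) and (4.3) give
$$\|\mathcal F_q\|_{[k]}\le1+2\eta e^{1/6}\le1+3\eta.$$
Lemma 4.1 with $\zeta=7\eta$ provides $\mathscr A$ with $\mathscr A(-\tau\mathcal Z)=\mathscr A(\mathcal W)$ and $\alpha_k\le(1+14\eta)(1-\eta)^{-2}\delta_\sharp$. It remains to choose $\eta$ small. □

**Remark.** If the ratios $k/r$ and $n_i/r$ are fixed, then $k^{N-1}\ge Cn$ holds for all large $r$. Theorem 3.3 is therefore sharp in the sense used in [1, 15], separately for every shape allowed by (3.1).

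## 5 RIP Conditions of Other Orders

We now drop (3.1) and assume $n_1=\dots=n_N=n$. Following [13], we use the atomic norm
$$\nu_h(\mathcal X)=\inf\Big\{\sum_q\|\mathcal X_q\|_F:\ \mathcal X=\sum_q\mathcal X_q,\ \text{each }\mathcal X_q\text{ is }h\text{-n-rank}\Big\}.$$
For a random $h$-n-rank tensor $\mathcal V$ we have $\nu_h(\mathbb E\mathcal V)^2\le\mathbb E\|\mathcal V\|_F^2$. By (2.1),
$$|\langle\mathcal X,\Delta\mathcal X'\rangle|\le\alpha_k\,\nu_h(\mathcal X)\,\nu_l(\mathcal X')\qquad(h+l\le k).\tag{5.1}$$
For a tensor $\mathcal Y$, write $z_i=\sum_{j>2r}\sigma_{ij}$ and $\bar z=\frac1N\sum_iz_i$. Let $\mathcal Y_m$ be the restriction of its coordinates $y_{\mathbf j}$ to $\max_ij_i\le m$.

**Lemma 5.1.** *(i) If $\mathcal X$ is $m$-n-rank and $m\ge h$, then*
$$\nu_h(\mathcal X)^2\le\psi_h(m)\|\mathcal X\|_F^2,\qquad\psi_h(m)=\min\{(m/h)^N,\ m^{N-1}/h\}.$$

*(ii) If $\|\mathcal Y\|_F=1$ and $0<\beta<1$, then $\nu_l(\mathcal Y)\le A+B\bar z$, where*
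$$A=\max\Big\{1,\frac{2r}{\beta l}\Big\}^{N/2},\qquad B=\Big(\frac{n^{N-1}}{(1-\beta)^Nl^N}\Big)^{1/2}.$$

*Proof.* (i) We may assume $m\le n$. Lemma 2.3 with $p_{ij}=h/m$ for $j\le m$ gives the first bound.

For the second, which is classical when $h=1$ (see [6]), cut the $m\times\dots\times m$ core into $m^{N-2}$ matrix slices. Choose one slice and $h$ of the $m$ terms of its SVD uniformly at random, and multiply their sum by $m^{N-1}/h$. The result is $h$-n-rank, with mean $\mathcal X$ and mean squared norm $(m^{N-1}/h)\|\mathcal X\|_F^2$.

(ii) In Lemma 2.3 take $p_{ij}=\min\{1,\beta l/(2r)\}$ for $j\le2r$. For $j>2r$ take
$$p_{ij}=\min\Big\{1,\ \frac{(1-\beta)l}n\Big(\frac{n\sigma_{ij}}{z_i}\Big)^{1/N}\Big\},$$
or zero if $z_i=0$. By concavity, $\sum_jp_{ij}\le l$. Hölder's inequality and (2.2) give
$$\nu_l(\mathcal Y)^2\le\prod_i\Big(\sum_{j:\,\sigma_{ij}>0}\sigma_{ij}^2p_{ij}^{-N}\Big)^{1/N}\le\prod_i(A^2+B^2z_i^2)^{1/N}\le(A+B\bar z)^2.\qquad\square$$

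**Lemma 5.2.** *If equivalence fails for $\mathscr A$, there is a unit tensor $\mathcal Y$ such that, for all positive integers $m,h,l$ with $h+l\le k$,*
$$\|\mathcal Y-\mathcal Y_m\|_F^2\le4N^2r/m,\tag{5.2}$$
$$1\le\sqrt2\,\max\{1,8N^2r/h\}^{N/2}\,\alpha_k\nu_l(\mathcal Y),\tag{5.3}$$
$$\bar z\le\sqrt r\,(r/h)^{N/2}\,\alpha_k\nu_l(\mathcal Y)\qquad\text{if }h\le r.\tag{5.4}$$

*Proof.* After rescaling, there are an $r$-n-rank $\mathcal W$ and a unit $\mathcal Y$ with $\mathscr A(\mathcal Y)=0$ and $f(\mathcal W+\mathcal Y)\le f(\mathcal W)$. In particular, $\Delta\mathcal Y=\mathcal Y$.

By (2.3), $\sum_i\|\mathscr B_i(\mathcal Y)\|_*\le2N\sqrt r$. Since $\sum_{j>m}\sigma_{ij}^2\le\|\mathscr B_i(\mathcal Y)\|_*^2/m$, (5.2) follows from (2.2).

For $m=8N^2r$ we thus have $\langle\mathcal Y_m,\Delta\mathcal Y\rangle=\|\mathcal Y_m\|_F^2\ge1/2$. Now (5.1) and Lemma 5.1(i) give (5.3).

Let $\mathscr B_i(\mathcal W)=U_i\Sigma_iV_i^T$ be reduced SVDs, and put $\mathcal E=\frac1N\sum_i\mathscr B_i^*(U_iV_i^T)$. The $i$th summand equals $\mathcal W\times_i(U_i\Sigma_i^{-1}U_i^T)$, which lies in $\bigotimes_q\operatorname{range}(U_q)$. So $\mathcal E$ is $r$-n-rank, and $\|\mathcal E\|_F\le\sqrt r$. The subgradient inequality for the nuclear norm gives
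$$0\ge\langle\mathcal E,\mathcal Y\rangle+\frac1N\sum_i\|(I-U_iU_i^T)\mathscr B_i(\mathcal Y)(I-V_iV_i^T)\|_*.$$
The $i$th matrix here differs from $\mathscr B_i(\mathcal Y)$ by a matrix of rank at most $2r$, so its nuclear norm is at least $z_i$. Hence $\bar z\le|\langle\mathcal E,\Delta\mathcal Y\rangle|$, and (5.4) follows from (5.1) and Lemma 5.1(i). □

### 5.1 The order of the threshold

**Theorem 5.3.** *There are $c_N,C_N>0$ such that, whenever $r\le n/2$ and $\max\{2,r\}\le k\le n$,*
$$c_N\min\{1,\Theta\}\le\delta^*\le C_N\min\{1,\Theta\},\qquad\Theta=\sqrt{\frac{k^N+nk}{rn^{N-1}}}.$$

*Proof.* For the lower bound, let equivalence fail. Take $\mathcal Y$ from Lemma 5.2 and $h=l=\lfloor k/2\rfloor\ge k/3$. Write
$$\mathcal Y=\mathcal Y_h+\sum_m(\mathcal Y_{m'}-\mathcal Y_m),$$
where $m$ runs over the numbers $h,2h,4h,\dots$ below $n$, and $m'=\min\{2m,n\}$. Since $N\ge3$, we have $\psi_h(m')\le(2m/n)^2\psi_h(n)$. Lemma 5.1(i) and (5.2) give
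$$\nu_h(\mathcal Y)\le1+\frac{4N\sqrt{r\psi_h(n)}}n\sum_m\sqrt m\le1+14N\sqrt{\frac{r\psi_h(n)}n}\le1+\frac{14N\sqrt{2\cdot3^N}}\Theta.$$
Inserting this into (5.3), with $r/h\le3$, proves the lower bound.

For the upper bound, let $\mathcal W$ be a unit tensor orthogonal to $\mathcal Z$, let $0<\tau\le1$, and define
$$\mathscr A(\mathcal X)=\mathcal X-\tau^{-1}\langle\mathcal X,\mathcal Z\rangle(\mathcal W+\tau\mathcal Z).$$
Then $\mathscr A(\mathcal W)=\mathscr A(-\tau\mathcal Z)$, and
$$\|\mathscr A(\mathcal X)\|_2^2-\|\mathcal X\|_F^2=-\frac2\tau\langle\mathcal X,\mathcal W\rangle\langle\mathcal X,\mathcal Z\rangle+\Big(\frac1{\tau^2}-1\Big)\langle\mathcal X,\mathcal Z\rangle^2.\tag{5.5}$$
Take $\mathcal W=\mathcal D$ and $\tau=\sqrt{r/n}$, so that $f(-\tau\mathcal Z)<f(\mathcal W)$.

By the Paley–Zygmund inequality, $\|\mathcal G_2\|_F^2\ge(n-r)^N/2$ with probability at least $1/12>e^{-nk}$. Lemma 4.2 with $\mathcal G_1=0$ and $\eta=1$ therefore gives a realization for which $\chi=\|\mathcal Z\|_{[k]}/\tau\le C(N)\Theta$. By (5.5),
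$$\delta^*\le\min\{1,2\chi+\chi^2\}\le3\min\{1,\chi\}.\qquad\square$$

### 5.2 The leading constant

Let $\varphi(t)=t^2/4$ for $0<t\le2$, and $\varphi(t)=t-1$ for $t\ge2$. Thus $\varphi(t)=\max_{0\le x\le1}x(t-x)$.

**Theorem 5.4.** *Fix $N\ge3$. Consider a sequence of triples $(n,r,k)$ along which $k/n\to0$, $k^{N-1}/n\to\infty$, and $t=k/r$ stays bounded away from zero. Then*
$$\delta^*=(1+o(1))\sqrt{\frac{\varphi(t)^N}{\varphi(t)^N+(n/r)^{N-1}}}.$$

*Proof.* Passing to subsequences, we may assume that $t$ has a limit in $(0,\infty]$. If $t\to\infty$, Theorem 4.3 gives the result. Otherwise $r\to\infty$ and
$$\Lambda:=(n/r)^{(N-1)/2}\varphi(t)^{-N/2}\to\infty,$$
and we must show that $\Lambda\delta^*\to1$.

**Step 1: Lower bound.** Take $h=\min\{r,\lfloor k/2\rfloor\}$ and $l=k-h$, so that $hl\sim r^2\varphi(t)$. Fix $\beta\in(0,1)$, and let equivalence fail for $\mathscr A$. In Lemma 5.1(ii), bound $A\cdot1$ by (5.3) and $B\bar z$ by (5.4), then divide by $\nu_l(\mathcal Y)$. This gives
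$$\begin{aligned}\frac1{\alpha_k}&\le\sqrt2\,A\max\{1,8N^2r/h\}^{N/2}+B\sqrt r\,(r/h)^{N/2}\\&=O(1)+(1+o(1))(1-\beta)^{-N/2}\Lambda.\end{aligned}$$
Since $\beta$ is arbitrary, $\liminf\Lambda\delta^*\ge1$.

**Step 2: Upper bound.** Let $\mathcal G_1$ have standard Gaussian entries where all indices are at most $r$, and zeros elsewhere. Then $a_P^2=\prod_ih_i$, and (4.2) gives $a_Pb_P\le r^N\varphi(t)^{N/2}$.

A standard Gaussian $p\times q$ matrix has spectral norm at most $\sqrt p+\sqrt q+u$ with probability at least $1-e^{-u^2/2}$ [14]. So, for fixed $\eta$, we can choose realizations satisfying (4.1) and
$$\|\mathcal G_1\|_F\sim r^{N/2},\qquad\|\mathcal G_2\|_F\sim n^{N/2},\qquad\max_i\|\mathscr B_i(\mathcal G_1)\|\le(1+o(1))r^{(N-1)/2}.$$
Put $\mathcal W=\mathcal G_1/\|\mathcal G_1\|_F$. The inequality $\|X\|_*\ge\|X\|_F^2/\|X\|$ shows that $f(\mathcal W)\sim\sqrt r$. Use the map in (5.5) with $\tau=f(\mathcal W)/\sqrt n$. Then $f(-\tau\mathcal Z)<f(\mathcal W)$, so equivalence fails.

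Let $\mathcal X=P\mathcal X$ be a unit tensor with $P\in\mathbf P_k$, and put $x_q=\langle\mathcal X,\mathcal G_q\rangle$. Comparing support functions in (4.1), we see that $(x_1,x_2)$ is within distance $\omega$ of the ellipse $\{(a_Pu_1,b_Pu_2):u_1^2+u_2^2\le1\}$. Hence
$$2|x_1x_2|\le r^N\varphi(t)^{N/2}+4\omega k^{N/2}+\omega^2,\qquad|x_2|\le k^{N/2}+\omega.$$
Here $\omega=(\eta+o(1))k^{N/2}$, so (5.5) gives
$$\alpha_k\le(1+O(\eta)+o(1))\Lambda^{-1}+O(\Lambda^{-2}).$$
Since $\eta$ is arbitrary, $\limsup\Lambda\delta^*\le1$. □

In particular, we obtain the order $k$ at which a constant bound becomes valid.

**Corollary 5.5.** *If $n/r\to\infty$ and $k^N/(rn^{N-1})\to a\in(0,\infty)$, then $\delta^*\to\sqrt{a/(1+a)}$.*

*Proof.* We have $k/n\to0$ and $k/r\to\infty$. Also $k^{N-1}/n\to\infty$, because $(N-1)^2>N$. Apply Theorem 5.4. □

## 6 Relationship with the Earlier Conditions

By Theorem 5.3, $\delta^*\to0$ as $n\to\infty$ with $r$ and $k$ fixed. So Theorem 5.5 of [15] fails for every $N\ge3$. Our first example exhibits the failure in a small dimension. It uses the octonion multiplication tensor, whose extremal spectral norm is discussed in [6].

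**Example 6.1.** Index $\mathbb R^{9\times9\times9}$ by $0,\dots,8$, and let $\mathcal W=e_0\otimes e_0\otimes e_0$. Identify the span of $e_1,\dots,e_8$ with the octonions, whose product satisfies $\|uv\|=\|u\|\|v\|$. Let $\mathcal Z_{abc}=\langle e_ae_b,e_c\rangle/8$ for $a,b,c\ge1$, with zeros elsewhere. Then $\|\mathcal Z\|_F=1$.

For any three orthonormal pairs $(u_a)$, $(v_b)$, $(w_c)$ of octonions,
$$\sum_{a,b,c}\langle u_av_b,w_c\rangle^2\le\sum_{a,b}\|u_av_b\|^2=4.$$
The restriction of a 2-n-rank tensor $\mathcal X$ to the indices $1,\dots,8$ is again 2-n-rank. Therefore
$$\langle\mathcal X,\mathcal W\rangle^2+16\langle\mathcal X,\mathcal Z\rangle^2\le\|\mathcal X\|_F^2.$$
Lemma 4.1 now applies with $\kappa=1/4$, $\tau=1/3$ and $\zeta=0$. It gives a map with
$$\alpha_2\le\frac35<\frac1{\sqrt2},\qquad\mathscr A(-\mathcal Z/3)=\mathscr A(\mathcal W).$$
However, $f(-\mathcal Z/3)\le\sqrt8/3<1=f(\mathcal W)$. This contradicts [15, Theorem 5.5] with $r=1$ and $t=2$.

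The second example shows that Theorem 3.3 covers maps that the conditions on separate unfoldings cannot.

**Example 6.2.** Let $N=3$, $r=1$, $k=20$ and $n=501$. Then (3.1) holds and $\delta_\sharp>0.16$. Put
$$\mathcal T_1=\frac1{\sqrt{500}}\sum_{j=2}^{501}e_1\otimes e_j\otimes e_j,$$
and define $\mathcal T_2,\mathcal T_3$ by moving $e_1$ to the second and third position. These tensors are orthonormal. Each has an unfolding with 500 equal nonzero singular values, so $\|\mathcal T_i\|_{[20]}^2\le20/500$.

Let $\mathscr A$ project onto the orthogonal complement of their span. Then $\alpha_{20}\le0.12<\delta_\sharp$, so (LTR) and (LTP) are equivalent. Yet each $\mathscr A\circ\mathscr B_i^*$ annihilates the rank-one matrix $\mathscr B_i(\mathcal T_i)$. Thus the matrix RIP conditions of [1, 12] fail in every mode, as do the null space condition (3.4) of [15] and its s-n-good condition.

## 7 Conclusions

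For tensors of order at least three, the RIP threshold for the sum of nuclear norms depends on the dimension. Under (3.1), the condition $\alpha_k<\delta_\sharp$ guarantees exact and stable recovery, and it is sharp as $k^{N-1}/n\to\infty$. For equal side lengths we also found the leading constant for every ratio $k/r$, and the order of the threshold for all $r\le n/2$ and $\max\{2,r\}\le k\le n$.

The numbers $25$ and $N^2+1$ in (3.1) have not been optimized. The exact constant remains open when $k^{N-1}=O(n)$, and when $n/k$ is bounded and (3.1) fails.
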